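# OPTIMALITY AND LIMIT LAWS OF RANDOMIZATION TESTS FOR ANY COMPATIBLE SEQUENCE OF GROUPS

Claude

*Autonomous unpublished manuscript*

Randomization tests are studied for the hypothesis that the law of an i.i.d. sample is invariant under given compact groups $G_n$, or under more general kernels. The groups are only required to be compatible: $G_n$ contains the permutations of the observations and the action of $G_m$ on $m<n$ of them. For every law $P$, the information per observation destroyed by randomization converges to the Kullback-Leibler distance from $P$ to the null hypothesis. Consequently a single exact randomization test attains, against every alternative, the best Bahadur slope, the best Type II error exponent at a fixed level, and Hoeffding's bound at exponentially small levels wherever that bound is continuous. Under the null hypothesis, the randomization distribution of every square-integrable linear statistic is asymptotically normal almost surely. Nondegenerate supremum tests over Vapnik-Cervonenkis classes agree asymptotically with the test that knows the true null law. They also agree with the bootstrap test, if the resampling law is consistent and bounded conserved functions are dense. The examples include independence, symmetry, normality, and independence under truncation.

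Key Words: Bahadur efficiency, bootstrap, conditional central limit theorem, error exponents, information projection, randomization tests.

## SECTION 1
## INTRODUCTION

Romano (1987) showed that randomization tests of independence, spherical symmetry, exchangeability and homogeneity are consistent and asymptotically equivalent to bootstrap tests. In those problems an exact level costs no power. His argument starts from an explicit smooth map $\tau$ onto the null hypothesis, and it needs a separate central limit theorem for each group. He also remarked that any group suggests a statistic, which compares the empirical measure with its average over the orbit.

The aim of this paper is to find what holds when almost nothing is known about the groups. It turns out that the groups themselves determine $\tau$, force the central limit theorem, and support a test whose error exponents no other method can improve.

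The setting is as follows. The observations $X_1,X_2,\dots$ are i.i.d. with law $P$ on a standard Borel space $S$. For each $n$ there is a Markov kernel $K_n$ on $S^n$, and $K_n(x,\cdot)$ is the law of the randomized version of the sample $x$. We call $(K_n)$ a *scheme* if the following hold.

**(R1)** For each $x$, $K_n(x,\cdot)$ is concentrated on the *orbit* $\{y:K_n(y,\cdot)=K_n(x,\cdot)\}$.

**(R2)** $HK_n=K_nH=K_n$ whenever the kernel $H$ permutes the coordinates, or applies $K_m$ to the first $m\le n$ coordinates and fixes the rest.

The main case is that of compact metrizable groups $G_n$ acting measurably on $S^n$, where $G_n$ contains the permutations of the coordinates and $G_m\times\{\mathrm{id}\}$ for $m<n$. Then $K_n(x,\cdot)$ is the law of $gx$ for Haar distributed $g$. The requirement is a natural one, because a transformation that preserves $P^m$ also preserves $P^n$ when applied to any $m$ observations.

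The null hypothesis is
$$\Omega_0=\{Q:\ Q^nK_n=Q^n\text{ for all }n\}.$$
All optimality statements refer to this full invariance hypothesis. The tests remain exact for any smaller one.

We write $Qf=\int f\,dQ$, $K_nu(x)=\int u(y)K_n(x,dy)$ and $\Sigma_nf=\sum_{i\le n}f(x_i)$. Functions on $S^n$ are evaluated at the observed sample unless the context says otherwise.

**Example 1, Testing Independence Under Biased Sampling.** Let $w(y,z)\ge0$ be a known measurable weight on a product of standard Borel spaces, and let $S=\{w>0\}$. Given pairs $(y_i,z_i)$, choose permutations $\pi,\pi'$ with probability proportional to $\prod_iw(y_{\pi(i)},z_{\pi'(i)})$, and return the pairs $(y_{\pi(i)},z_{\pi'(i)})$. This is a scheme. Its null hypothesis contains every *quasi-independent* law $w(y,z)\mu(dy)\nu(dz)$ with $\mu,\nu$ $\sigma$-finite. The choice $w=1$ gives the usual permutation test. An indicator $w$ gives the permutations with restricted positions that are used for truncated data.

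### 1.1 Randomization Test.

For a statistic $T_n$, the randomization distribution is the law of $T_n$ under $K_n(x,\cdot)$, and the p-value is
$$\hat p_n(x)=K_n(x,\{T_n\ge T_n(x)\}).$$
The level $\alpha$ test $\phi_n$ rejects above the upper $\alpha$-quantile of this distribution, and randomizes at the quantile so that $K_n\phi_n=\alpha$. Thus $Q^n\phi_n=\alpha$ for every $Q\in\Omega_0$, and $\phi_n=1$ when $\hat p_n<\alpha$.

Let $\hat P_n$ be the empirical measure and $\hat\tau_n=K_n\hat P_n$ its orbit average. The statistic suggested by Romano is
$$T_n=\sup_{V\in\mathbf V}|Z_n(V)|,\qquad Z_n=n^{1/2}(\hat P_n-\hat\tau_n),\tag{1.1}$$
where $\mathbf V$ is a countable Vapnik-Cervonenkis (V.C.) class. The supremum norm over $\mathbf V$ is written $\|\cdot\|_{\mathbf V}$.

### 1.2 Bootstrap Test.

Let $J_n(\cdot,Q)$ be the distribution function of $T_n$ under $Q^n$. The bootstrap test takes its critical value from $J_n(\cdot,\hat Q_n)$, where $\hat Q_n$ is an estimate with values in $\Omega_0$. For $P\in\Omega_0$, the *oracle test* takes it from $J_n(\cdot,P)$.

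The results can now be outlined. Let $D$ denote Kullback-Leibler divergence and put
$$I(P)=\inf_{Q\in\Omega_0}D(P\|Q),\qquad\inf\emptyset=\infty.$$
The main result is that, for every scheme and every $P$,
$$\lim_{n\to\infty}n^{-1}D(P^n\|P^nK_n)=I(P).\tag{1.2}$$
The left side measures the evidence available to a test that conditions on the orbit. The right side bounds the evidence available to any test. No continuity, domination or moment condition is involved, and the identity includes the case in which both sides are infinite.

From (1.2) we construct one exact test that has the optimal Bahadur slope and the optimal fixed-level error exponent against every alternative. It also attains Hoeffding's bound at the continuity points of that bound. When $I(P)<\infty$, randomized data settle at the null law $\tau P$ nearest to $P$, and the test (1.1) is consistent if $\mathbf V$ distinguishes $P$ from $\tau P$.

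Under the null hypothesis, $\hat\tau_n$ is always asymptotically linear and the conditional central limit theorem always holds. If its limit is nondegenerate, the test (1.1) is therefore equivalent to the oracle test. It is equivalent to the bootstrap test under Conditions A and B below, neither of which is a smoothness condition.

Section 2 states the results, section 3 gives examples, section 4 treats computation, and section 5 contains the proofs.

Several lines of earlier work are closely related. Conditions like (R1) and (R2) appear in the theory of partial exchangeability (Diaconis and Freedman, 1984). The comparison of $P^n$ with its orbit average goes back to Lehmann and Stein (1949), and Koning (2023) develops it for e-values. The optimality criteria are those of Hoeffding (1965), who treated finite sample spaces, and of Bahadur and Raghavachari (1972), who also considered conditional tests. Tusnády (1977) and Zeitouni and Gutman (1991) extended Hoeffding's theory to general spaces, by partitioning and by smoothing. More recently, Ram and Ramdas (2026) computed $I(P)$ for a finite group acting on single observations. Ramdas (2026) studied log-optimal two-sample tests and obtained optimal exponents for a permutation test on a finite alphabet. Our proof of (1.2) adapts the convexity argument of Topsøe (1979) and Csiszár (1984) to a situation with no reference measure. For the geometry of information projections, see Csiszár and Matúš (2003).

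Limit theory for randomization tests follows Hoeffding (1952). Dobler (2019) treats groups that act on each observation separately. Conditional limit theorems such as those of Holst (1981) and Lockhart (2012) rest on Fourier inversion or local limit theorems, which are unavailable here. The idea that only conserved quantities survive averaging is the Boltzmann-Gibbs principle of Brox and Rost (1984). To our knowledge, neither (1.2) nor the limit theorems below were known for general compatible groups.

## SECTION 2
## ASYMPTOTIC RESULTS

A scheme is fixed throughout. We consider fixed alternatives first. Put
$$\mu_n=P^nK_n,\qquad c_n=c_n(P)=D(P^n\|\mu_n).$$

**Proposition 2.1.** *For every $P$, $\lim_n c_n/n=\sup_n c_n/n=I(P)$. In particular, $I(P)=0$ only if $P\in\Omega_0$. If $I(P)<\infty$, there is a unique $\tau P\in\Omega_0$ with $D(P\|\tau P)=I(P)$, and*
$$D\big(\mu_n\|(\tau P)^n\big)=nI(P)-c_n=o(n).\tag{2.1}$$
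*In that case the law of any fixed number $m$ of randomized observations tends to $(\tau P)^m$ in total variation.*

To construct the optimal test, fix for each $m$ a countable algebra generating the Borel sets of $S^m$. List the rational-valued simple functions over these algebras as $f_1,f_2,\dots$, in such a way that $f_j$ has $m_j\le j$ arguments. For a function $h$ of $m$ arguments, let $U_nh$ be its average over all ordered $m$-tuples of observations with distinct indices. Define
$$h_j=f_j-\log K_{m_j}e^{f_j},\qquad L_n=\max_{j\le n}\big\{\lfloor n/m_j\rfloor U_nh_j-j\big\}.\tag{2.2}$$
This statistic depends on neither the alternative nor the level. Hoeffding's bound is the nonincreasing function
$$e_P(\lambda)=\inf\{D(R\|P):I(R)\le\lambda\},\qquad\lambda\ge0.$$
By Proposition 2.1, $e_P(0)=\inf_{Q\in\Omega_0}D(Q\|P)$.

**Proposition 2.2.** *Let $\hat p_n$ be the p-value, and $\beta_n(P)$ the Type II error probability at level $\alpha_n$, of the randomization test based on $L_n$. The following hold for every $P$.*

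*(i) $-n^{-1}\log\hat p_n\to I(P)$ almost surely. Any p-values $p_n$ that are valid on $\Omega_0$ satisfy $\limsup-n^{-1}\log p_n\le I(P)$ almost surely.*

*(ii) If $-n^{-1}\log\alpha_n\to\lambda\in[0,\infty)$, then $\liminf-n^{-1}\log\beta_n(P)\ge e_P(\lambda)$.*

*(iii) In (ii), suppose that $\alpha_n=\alpha\in(0,1)$ is fixed, or that $\lambda>0$ is a continuity point of $e_P$. Then the Type II error probabilities $\beta_n'(P)$ of any tests of $\Omega_0$ with levels $\alpha_n$ satisfy $\limsup-n^{-1}\log\beta'_n(P)\le e_P(\lambda)$.*

The upper bounds in (i) and (iii) are classical. What is new is that a randomization test attains all of them, for every scheme.

The next result describes the randomization distributions of other statistics.

**Proposition 2.3.** *Suppose $I(P)<\infty$. Each of the following holds almost surely.*

*(i) For any sequence of statistics, let $\hat p_n$ be the randomization p-value and $p_n^0$ the p-value computed under $(\tau P)^n$. Then*
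$$\liminf-n^{-1}\log\hat p_n\ \ge\ \liminf-n^{-1}\log p_n^0.$$

*(ii) $\|\hat\tau_n-\tau P\|_{\mathbf V}\to0$. If $\|P-\tau P\|_{\mathbf V}>0$, the randomization p-value of (1.1) tends to zero.*

*(iii) For any given bounded measurable $f$,*
$$n^{-1}\log K_ne^{\Sigma_nf}\to\Lambda(f)=\min_{Q\in\Omega_0}\big\{D(P\|Q)+\log Qe^f\big\}-I(P).$$
*The randomization distributions of $\hat P_nf$ satisfy the large deviation principle with rate function $t\mapsto\sup_{\theta\in\mathbb R}\{\theta t-\Lambda(\theta f)\}$.*

We turn to the null hypothesis. For $P\in\Omega_0$, call $g\in L^2(P)$ *conserved* if $K_n\Sigma_ng=\Sigma_ng$ $P^n$-almost surely for every $n$. The conserved functions form a closed subspace $\mathcal C(P)$ that contains the constants. Let $\Pi$ be the orthogonal projection onto it, and write $\|\cdot\|$ for the norm of $L^2(P)$.

**Proposition 2.4.** *Let $P\in\Omega_0$, $f\in L^2(P)$ and $\sigma^2=\|f-\Pi f\|^2$.*

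*(i) $n^{1/2}(\hat\tau_nf-\hat P_n\Pi f)\to0$ in mean square.*

*(ii) Almost surely, the randomization distribution of $Z_n(f)$ converges weakly to $N(0,\sigma^2)$, and its variance converges to $\sigma^2$.*

Part (i) takes the place of Romano's assumption that $\tau$ is differentiable. Part (ii) takes the place of checking Hoeffding's condition group by group. Two further conditions will be used for the bootstrap.

**Condition A.** The bounded functions $g$ such that $\Sigma_ng$ is constant on every orbit, for every $n$, are dense in $\mathcal C(P)$.

**Condition B.** The estimate $\hat Q_n$ lies in $\Omega_0$. For every $m$ and every bounded measurable $h$ on $S^m$, $\hat Q_n^mh\to P^mh$ in probability. Also, $\sup_{V,W\in\mathbf V}|(\hat Q_n-P)(V\triangle W)|\to0$ in probability.

Let $Z$ be the centered Gaussian process on $\mathbf V$ with covariance $P[(1_V-\Pi1_V)(1_W-\Pi1_W)]$, and let $J(\cdot,P)$ be the distribution function of $\|Z\|_{\mathbf V}$.

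**Proposition 2.5.** *Let $P\in\Omega_0$, let $T_n$ be given by (1.1), and suppose $1_V\notin\mathcal C(P)$ for some $V\in\mathbf V$.*

*(i) $J_n(\cdot,P)$ converges uniformly to $J(\cdot,P)$. So does the randomization distribution function of $T_n$, in probability.*

*(ii) Under Conditions A and B, so does $J_n(\cdot,\hat Q_n)$, in probability.*

*At any fixed level in $(0,1)$, the randomization and oracle tests therefore agree with probability tending to one, under $P^n$ and under any sequence contiguous to it. In case (ii) the bootstrap test agrees with them as well.*

**Remark 2.1.** One test can have both kinds of behavior. The proof of Proposition 2.2 shows that $K_ne^{L_n}\le1$. Hence $\max(T_n,L_n-\log n)$ differs from $T_n$ with randomization probability at most $1/n$. Since $T_n\le n^{1/2}$, its p-value is at most $e^{-L_n}$ whenever $L_n>n^{1/2}+\log n$. The conclusions of Propositions 2.2 and 2.5 thus both hold for this statistic.

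**Remark 2.2.** Under Condition A, no local power is lost either. Consider alternatives approaching $P\in\Omega_0$ at rate $n^{-1/2}$ along a path that is differentiable in quadratic mean, with score $s\notin\mathcal C(P)$. By Proposition 2.4 and Le Cam's third lemma, the randomization test based on $\Sigma_ns$ has limiting power $\Phi(\|s-\Pi s\|-z_{1-\alpha})$. For $g$ as in Condition A with $Pg=0$, the law proportional to $e^{g/\sqrt n}P$ lies in $\Omega_0$. The Neyman-Pearson lemma then bounds the limiting power of any level $\alpha$ test by $\Phi(\|s-g\|-z_{1-\alpha})$. Now let $g\to\Pi s$.

**Remark 2.3.** In his examples Romano also obtains the limit $J(\cdot,\tau P)$ under fixed alternatives. For a general scheme this follows by contiguity if (2.1) is bounded, but the Gaussian limit at $\tau P$ does not always carry over.

For instance, let $q(j)\propto j^{-5}$ on the positive integers, and let $K_n$ be $q^n$ conditioned on the sum. Let $P$ have finite support and a larger mean than $q$. By Armendáriz and Loulakis (2011), the randomized sample with its largest term deleted is asymptotically i.i.d. $q$ in total variation. Thus $\tau P=q$. For bounded $f$, the randomization distribution of $Z_n(f)$ is then, up to a shift, asymptotically normal with variance $\mathrm{Var}_qf$. This exceeds the null variance at $q$ whenever $f$ is correlated with the conserved function $j\mapsto j$.

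## SECTION 3
## EXAMPLES

**Example 1, Testing Independence Under Biased Sampling, continued.** When $w=1$, $\Omega_0$ is the set of product laws and $I(P)$ is the mutual information. Proposition 2.2 then gives one permutation test, on arbitrary standard Borel spaces, for which $-n^{-1}\log\hat p_n$ tends to the mutual information for every $P$.

For general $w$, the orbit average is built from ratios of permanents, and $\tau$ has no closed form. The conserved functions can nevertheless be identified.

**Proposition 3.1.** *Let $w$ be any measurable weight and $P$ any quasi-independent law. Then $\mathcal C(P)$ is the closure of the functions $a(y)+b(z)$ with $a,b$ bounded, so Condition A holds.*

*Consequently, let $f\in L^2(P)$ and draw $\pi$ with probability proportional to $\prod_iw(Y_i,Z_{\pi(i)})$. For almost every data sequence, $n^{-1/2}\sum_if(Y_i,Z_{\pi(i)})$, centered at its conditional mean, is asymptotically normal with variance*
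$$\inf_{a,b}E\big[f(Y,Z)-a(Y)-b(Z)\big]^2.$$

This covers doubly truncated data, where $z$ is an interval and $w=1(y\in z)$. The corresponding permutation distributions were studied by Efron and Petrosian (1999) and by Diaconis, Graham and Holmes (2001). For positive weights, Harchaoui, Liu and Pal (2020) linearized the conditional mean under square-integrability and spectral gap assumptions. Duan, Lyu and Powell (2026) prove a central limit theorem for Gibbs permutations whose costs converge uniformly to a continuous function. Proposition 3.1 is restricted to random data from the null hypothesis, but it places no condition on the weight or its zeros.

Suppose now that $w$ is bounded away from zero and infinity on the whole product space. The bootstrap of Tenzer, Mandel and Zuk (2019) gives the point $(Y_i,Z_j)$ mass proportional to
$$w(Y_i,Z_j)\big/\big[w(Y_i,Z_i)\,w(Y_j,Z_j)\big].$$
Integrals against this law and its powers are ratios of bounded V-statistics. Condition B follows from the law of large numbers for such statistics, which is uniform over V.C. classes. For a nondegenerate statistic (1.1), this bootstrap test and the weighted permutation test are therefore equivalent in the sense of Proposition 2.5.

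**Example 2, Testing for Symmetry.** Let a compact metrizable group act on $S$, and let $G_n$ act by it on each observation separately and also permute the observations. Spherical symmetry and exchangeability are of this form. Here $I(P)=D(P\|PK_1)$ and $\Pi=K_1$. Conditions A and B hold with $\hat Q_n=\hat P_nK_1$. Proposition 2.5 recovers Romano's conclusions under null and contiguous laws, and Proposition 2.2 adds optimality against all fixed alternatives.

**Example 3, Testing for Normality.** Let $S=\mathbb R^d$, and let $G_n$ consist of the orthogonal $n\times n$ matrices that fix $(1,\dots,1)$, acting on the data matrix. By the Darmois-Skitovich theorem, $\Omega_0$ is the family of normal laws, possibly degenerate. Proposition 2.2 gives an exact test of normality with optimal exponents, without any moment or density assumption on the alternative. When $I(P)<\infty$, $\tau P$ is the normal law with the mean and covariance of $P$.

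## SECTION 4
## STOCHASTIC APPROXIMATIONS TO NULL DISTRIBUTIONS

The orbit average and the randomization distribution may both be hard to compute. One set of draws serves for both. Let $X^{(0)}$ be the observed sample, and let $X^{(1)},\dots,X^{(B)}$ be independent draws from $K_n(X^{(0)},\cdot)$. Let $\bar P$ be the average of the $B+1$ empirical measures $\hat P^{(b)}$, and put
$$T^{(b)}=n^{1/2}\|\hat P^{(b)}-\bar P\|_{\mathbf V}.$$
The test rejects when $T^{(0)}$ falls in the upper fraction $\alpha$ of these values, with randomization at the boundary.

**Proposition 4.1.** *This test has exact level $\alpha$. Under the assumptions of Proposition 2.5(i), if $B\to\infty$ at any rate, it agrees with the oracle test with probability tending to one.*

The optimal exponents require no simulation on the whole sample. The quantity $\min(1,e^{-L_n})$ is itself a valid, conservative p-value, and the proof of Proposition 2.2 applies to it. That proof also allows the maximum in (2.2) to be restricted to $j\le j_n$, where $j_n\to\infty$ arbitrarily slowly. Only the kernels $K_m$ with $m\le j_n$ are then needed. The results give no rate of convergence.

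## SECTION 5
## PROOFS

We begin with some facts that are used repeatedly.

By conjugating with permutations, (R2) also holds when $H$ applies kernels $K_m$ to any disjoint blocks of coordinates. Let $H$ be such a kernel, or $K_n$ itself. By (R1), $H$ is the conditional distribution given the $H$-orbit under any law $\rho$ with $\rho H=\rho$. The chain rule for divergence then gives, for every law $\nu$,
$$D(\nu\|\rho)=D(\nu\|\nu H)+D(\nu H\|\rho),\tag{5.1}$$
with infinite values allowed.

Markov's inequality and the Borel-Cantelli lemma show that
$$\xi_n\ge0,\quad E\xi_n\le n\quad\Longrightarrow\quad\limsup n^{-1}\log\xi_n\le0\quad\text{a.s.}\tag{5.2}$$

Finally, we use the *block representation* of Hoeffding (1963). For $h$ with $m$ arguments, $\lfloor n/m\rfloor U_nh$ is the average, over all orderings of the sample, of the sum of $h$ over $\lfloor n/m\rfloor$ consecutive disjoint blocks.

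**Lemma 5.1.** *Let $\nu$ be a law on $S^m$, and let $\bar\nu$ be the average of its $m$ marginals. If $\rho_k$ is an exchangeable law on $S^{km}$ for each $k$, then*
$$\liminf_k k^{-1}D(\nu^k\|\rho_k)\ge D(\nu\|\bar\nu^m).$$

**Proof of Lemma 5.1.** Replace each coordinate by its cell in a finite partition of $S$. This preserves exchangeability and cannot increase the left side. The right side is the supremum of its values over such partitions. We may therefore assume that $S$ is finite.

Write $\mathrm{Ent}$ for entropy. A sequence of length $km$ with empirical measure $t$ has at least $(km+1)^{-|S|}e^{km\,\mathrm{Ent}(t)}$ distinct rearrangements, and $\rho_k$ gives them equal mass. Hence
$$D(\nu^k\|\rho_k)\ge-k\,\mathrm{Ent}(\nu)+km\,E[\mathrm{Ent}(t)]-|S|\log(km+1),$$
where the expectation is under $\nu^k$. By the law of large numbers, $t\to\bar\nu$. Since $m\,\mathrm{Ent}(\bar\nu)-\mathrm{Ent}(\nu)=D(\nu\|\bar\nu^m)$, the lemma follows. ∎

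**Proof of Proposition 2.1.** Let $N=n_1+\dots+n_k$. Apply (5.1) with $\nu=P^N$, $\rho=\mu_N$ and $H=K_{n_1}\otimes\dots\otimes K_{n_k}$ to get
$$c_N=\sum_ic_{n_i}+D(\mu_{n_1}\otimes\dots\otimes\mu_{n_k}\|\mu_N).\tag{5.3}$$
Thus $c_n$ is superadditive, and $c_n/n$ tends to $c=\sup_nc_n/n\in[0,\infty]$. For $Q\in\Omega_0$, (5.1) gives
$$nD(P\|Q)=c_n+D(\mu_n\|Q^n).\tag{5.4}$$
So $c\le I(P)$, which settles the case $c=\infty$.

Assume $c<\infty$, and put $\epsilon_n=c-c_n/n\to0$. We must construct a null law at distance $c$ from $P$. Let $\mu_{n,m}$ be the $m$-dimensional marginal of the exchangeable law $\mu_n$, and let $Q_n=\mu_{n,1}$. Divergence from a product law is superadditive over blocks, so for any $R$,
$$D(\mu_n\|R^n)\ge\lfloor n/m\rfloor D(\mu_{n,m}\|R^m).\tag{5.5}$$

Take positive integers $a,b,r,s$, and set $t=r/(r+s)$ and $m=(r+s)ab$. The law $\nu=\mu_a^{\,rb}\otimes\mu_b^{\,sa}$ on $S^m$ has average marginal $R=tQ_a+(1-t)Q_b$. By (5.3) and $c_{km}\le kmc$,
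$$D(\nu^k\|\mu_{km})\le km\,[t\epsilon_a+(1-t)\epsilon_b].$$
Lemma 5.1 with $\rho_k=\mu_{km}$ now yields
$$\frac ta\,D(\mu_a\|R^a)+\frac{1-t}b\,D(\mu_b\|R^b)\le t\epsilon_a+(1-t)\epsilon_b.\tag{5.6}$$

For $t=1/2$, (5.5) and (5.6) give $D(Q_a\|R)+D(Q_b\|R)\le\epsilon_a+\epsilon_b$. By Pinsker's inequality, $(Q_n)$ is a Cauchy sequence in total variation. Let $Q$ be its limit.

In (5.6), drop the second term, divide by $t$, let $b\to\infty$, and then let $t\to0$. Divergence is lower semicontinuous in total variation, so
$$D(\mu_a\|Q^a)\le a\epsilon_a\quad\text{for all }a.\tag{5.7}$$
By (5.5), $\mu_{a,m}\to Q^m$ in total variation as $a\to\infty$, for each $m$. By (R2), $\mu_{a,m}K_m=\mu_{a,m}$. Hence $Q^mK_m=Q^m$, that is, $Q\in\Omega_0$.

Now (5.4) and (5.7) give $D(P\|Q)\le c$. Therefore $D(P\|Q)=I(P)=c$, and (5.4) becomes (2.1). For any $Q'\in\Omega_0$, (5.4) and (5.5) give $D(P\|Q')\ge c_n/n+D(Q_n\|Q')$. In the limit,
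$$D(P\|Q')\ge I(P)+D(Q\|Q'),$$
which proves uniqueness. ∎

**Proof of Proposition 2.2.** Each $h_j$ is bounded, and $K_{m_j}e^{h_j}=1$. The block representation, Jensen's inequality and (R2) give $K_n\exp(\lfloor n/m_j\rfloor U_nh_j)\le1$. Hence
$$K_ne^{L_n}\le\sum_{j\ge1}e^{-j}\le1,\qquad\text{and so}\qquad\hat p_n\le e^{-L_n}.\tag{5.8}$$

For any law $R$ and $m=m_j$, Jensen's inequality gives
$$R^mh_j\ge R^mf_j-\log(R^mK_m)e^{f_j}.$$
By the Donsker-Varadhan formula, the supremum of the right side over those $j$ with $m_j=m$ is $c_m(R)$. Proposition 2.1 therefore gives
$$\sup_j\,m_j^{-1}R^{m_j}h_j\ge I(R)\quad\text{for every }R.\tag{5.9}$$

(i) By (5.9) and the strong law for U-statistics, $\liminf L_n/n\ge I(P)$ almost surely. With (5.8), this proves the lower bound.

For the upper bound, take $Q\in\Omega_0$ with $D(P\|Q)<\infty$, and let $\ell_n=dP^n/dQ^n$. A valid p-value satisfies $Q^n[p_n^{-(1-1/n)}]\le n$. Apply (5.2) under $P$ to $p_n^{-(1-1/n)}/\ell_n$, and use $n^{-1}\log\ell_n\to D(P\|Q)$.

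(ii) By (5.8), $\beta_n(P)\le P^n(L_n\le a_n)$ for a sequence with $a_n/n\to\lambda$. Let $M$ be any finite number larger than $\liminf-n^{-1}\log P^n(L_n\le a_n)$. If there is none, nothing needs proof. Put $\mathcal B=\{R:D(R\|P)\le M\}$. It suffices to find $R\in\mathcal B$ with $I(R)\le\lambda$.

We first discretize. Let $h$ be bounded on $S^m$, let $\eta>0$, and put $A=(2mM+1)/\eta$. By martingale convergence there is a bounded $h'$, depending on each coordinate only through its cell in a finite partition of $S$, such that $\log P^me^{A|h-h'|}\le1$. Then
$$\sup_{R\in\mathcal B}R^m|h-h'|\le\eta,\qquad P^n(U_n|h-h'|>\eta)\le e^{-nM}\quad(n\ge m).\tag{5.10}$$
The first bound follows from the Donsker-Varadhan inequality. For the second, the block representation bounds the probability by $\exp\{\lfloor n/m\rfloor(1-A\eta)\}$.

Fix $k$, take $\eta=1/k$, and choose such functions $h_1',\dots,h_k'$ with a common partition into $d$ cells. For a sample $x$, let $R_x$ be obtained from $P$ by rescaling each cell to its empirical frequency. This is defined almost surely, and the method of types gives
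$$P^n(R_x\notin\mathcal B)\le(n+1)^de^{-nM}.$$
By the choice of $M$, there are arbitrarily large $n$ and samples $x$ with
$$L_n(x)\le a_n,\qquad R_x\in\mathcal B,\qquad U_n|h_j-h_j'|\le1/k\quad(j\le k).$$
For these samples, $U_nh_j\le m_j\lambda+o(1)$ and $U_nh_j'=R_x^{m_j}h_j'+O(1/n)$. Using (5.10), we obtain $R_k\in\mathcal B$ with
$$R_k^{m_j}h_j\le m_j\lambda+3/k\quad\text{for all }j\le k.$$

The densities of members of $\mathcal B$ are uniformly integrable under $P$. A subsequence of $(R_k)$ therefore converges setwise to a law $R$, and $R\in\mathcal B$ by lower semicontinuity. Along this subsequence $R_k^mh'\to R^mh'$ for each function $h'$ of the above kind. By (5.10), the same holds for each bounded $h$. Thus $R^{m_j}h_j\le m_j\lambda$ for all $j$, and (5.9) gives $I(R)\le\lambda$.

(iii) The law of large numbers for the log likelihood ratio gives the following standard bound. If $0\le u_n\le1$ and $R^nu_n$ stays away from zero along a subsequence, then along it
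$$(R')^nu_n\ge\exp\{-nD(R\|R')-o(n)\}\quad\text{for any law }R'.$$
Let $\psi_n$ be tests with levels $\alpha_n$. If $D(R\|Q)<\lambda$ for some $Q\in\Omega_0$, the bound with $R'=Q$ forces $R^n\psi_n\to0$. If instead $\alpha_n=\alpha$ and $R\in\Omega_0$, then $R^n\psi_n\le\alpha$. In both cases, the bound with $u_n=1-\psi_n$ and $R'=P$ gives
$$\limsup-n^{-1}\log\beta_n'(P)\le D(R\|P).$$
The infimum over $R$ is $e_P(\lambda-)$ in the first case and $e_P(0)$ in the second. ∎

**Lemma 5.2.** *Let $I(P)<\infty$ and $Q=\tau P$. If $u_n\ge0$ is measurable and constant on orbits, with $Q^nu_n\le1$, then $\limsup n^{-1}\log u_n\le0$ almost surely under $P$. Moreover, $n^{-1}\log(dP^n/d\mu_n)\to I(P)$ almost surely.*

**Proof of Lemma 5.2.** Let $\ell_n=dP^n/dQ^n$. Then $d\mu_n/dQ^n=K_n\ell_n$, so $r_n=\ell_n/K_n\ell_n$ is a version of $dP^n/d\mu_n$. Set $r_n=1$ where $K_n\ell_n$ is zero or infinite, so that $K_nr_n=1$ everywhere.

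Fix $m$, and let $E_n$ be the product of $r_m$ over $\lfloor n/m\rfloor$ consecutive blocks. By (R2), $K_nE_n=1$. Hence
$$P^n(u_nE_n/\ell_n)\le Q^n(u_nE_n)\le1.$$
By (5.2) and the strong law, $\limsup n^{-1}\log u_n\le I(P)-c_m/m$. Let $m\to\infty$ and use Proposition 2.1.

For the last claim, apply the first to $u_n=K_n\ell_n$. Also apply (5.2) to $1/K_n\ell_n$, whose mean under $P^n$ is at most one. Together these give $n^{-1}\log K_n\ell_n\to0$, and hence $n^{-1}\log r_n\to I(P)$. ∎

**Proof of Proposition 2.3.** Write $Q=\tau P$.

(i) Put $\theta=1-1/n$ and $u_n=n^{-1}K_n[(p_n^0)^{-\theta}]$, so that $Q^nu_n\le1$. A sample with a larger value of the statistic has no larger a value of $p_n^0$. Markov's inequality therefore gives $\hat p_n\le nu_n(p_n^0)^\theta$ whenever $u_n<\infty$. Now apply Lemma 5.2.

(ii) Fix $\eta>0$ and let $F_n=\{\|\hat P_n-Q\|_{\mathbf V}>\eta\}$. By the Vapnik-Cervonenkis inequality, $Q^n(F_n)\le e^{-\gamma n}$ for some $\gamma>0$ and all large $n$. Lemma 5.2, applied to $e^{\gamma n}K_n1_{F_n}$, gives $K_n1_{F_n}\to0$. Thus $K_n\|\hat P_n-Q\|_{\mathbf V}\to0$ almost surely.

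It follows that $\|\hat\tau_n-Q\|_{\mathbf V}\to0$ and $n^{-1/2}K_nT_n\to0$, while $n^{-1/2}T_n\to\|P-Q\|_{\mathbf V}$. Markov's inequality gives $\hat p_n\to0$.

(iii) Define
$$K_n^fu=K_n(e^{\Sigma_nf}u)\big/K_ne^{\Sigma_nf}.$$
These kernels have the same orbits as $K_n$, and we check that they satisfy (R2). The permutation part is clear. Let $H$ and $H^f$ apply $K_m$ and $K_m^f$ to the first $m$ coordinates. Applying $HK_n=K_n$ to the indicator of an orbit shows that $H$, and hence $H^f$, does not leave the orbit. So $H^fK_n^f=K_n^f$. Also, $H(e^{\Sigma_nf}H^fu)=H(e^{\Sigma_nf}u)$. Together with $K_nH=K_n$, this gives $K_n^fH^f=K_n^f$.

The null laws of the new scheme are the laws $e^fQ'/Q'e^f$ with $Q'\in\Omega_0$. The distance from $P$ to this family is $\Lambda(f)+I(P)-Pf$. It is finite, so it is attained, by Proposition 2.1. Furthermore,
$$\frac{dP^n}{d(P^nK_n^f)}=\frac{dP^n}{d\mu_n}\;e^{-\Sigma_nf}\,K_ne^{\Sigma_nf}.$$
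The last claim of Lemma 5.2, applied to both schemes, gives the stated limit.

For $\theta f$ in place of $f$, the limit holds almost surely for all rational $\theta$. It then holds for all real $\theta$, because the functions involved are uniformly Lipschitz in $\theta$. The function $\theta\mapsto\Lambda(\theta f)$ is finite and convex. Its formula as an attained minimum shows that a smooth function touches it from above at every point, so it is differentiable. The Gärtner-Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) gives the large deviation principle. ∎

**Proof of Proposition 2.4.** We may assume $Pf=0$, and we work in the centered subspace of $L^2(P)$. Write $M_nf=K_n\Sigma_nf$.

(i) Define $A_nf(x)=E[M_nf\mid X_1=x]$. By symmetry,
$$\langle A_nf,g\rangle=n^{-1}E[M_nf\,M_ng],\qquad\langle g-A_ng,g\rangle=n^{-1}E(\Sigma_ng-M_ng)^2.$$
So $\mathrm{Id}-A_n$ is self-adjoint and nonnegative, and the centered conserved functions form the intersection of the kernels of these operators. Therefore $\mathcal C(P)^\perp$ is the closed span of their ranges.

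The expression in (i) equals $n^{-1/2}M_n(f-\Pi f)$, and $n^{-1/2}M_n$ is a contraction. It is thus enough to treat $f=u-A_mu$. The symmetric function $h=\Sigma_mu-M_mu$ satisfies $K_mh=0$ and $E[h\mid X_1]=f(X_1)$. The projection theorem for U-statistics gives
$$n^{1/2}(U_nh-m\hat P_nf)\to0\quad\text{in mean square}.$$
By (R2), $K_nU_nh=0$. Applying $K_n$ gives $n^{1/2}\hat\tau_nf\to0$ in mean square, as required.

(ii) Let $\mathcal F_n$ be generated by the orbit of $(X_1,\dots,X_n)$ and by $X_{n+1},X_{n+2},\dots$. By (R2) these $\sigma$-fields decrease. Their intersection is trivial by the Hewitt-Savage law. For integrable $u(X_1,\dots,X_n)$, we have $E[u\mid\mathcal F_n]=K_nu$. Put $W_n(g)=\mathrm{Var}(\Sigma_ng\mid\mathcal F_n)$, and abbreviate $W_n=W_n(f)$ and $M_n=M_nf$.

*Step 1: a lower bound for the variance.* Let $B_{n,m}$ be the sum of $\Sigma_mf-M_m$ over $\lfloor n/m\rfloor$ consecutive blocks, and let $R_{n,m}=\Sigma_nf-M_n-B_{n,m}$. Condition on the orbits of the blocks and on the leftover observations. Then $R_{n,m}$ is fixed, and the terms of $B_{n,m}$ are independent and centered. Hence
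$$W_n=\lfloor n/m\rfloor E[W_m\mid\mathcal F_n]+K_nR_{n,m}^2.\tag{5.11}$$
In particular, $W_n(g)$ is a reverse supermartingale for every $g\in L^2(P)$. The reverse martingale theorem gives $\liminf W_n/n\ge\sigma_m^2$, where $\sigma_m^2=EW_m/m$. By (i), $\sigma_m^2\to\sigma^2$.

*Step 2: summable errors.* Let $v_n=EM_n^2=n\|f\|^2-EW_n$. For $b=2^k$, put
$$\delta_k=\frac{v_b}b-\frac{v_{2b}}{2b},\qquad g_k=A_bf,\qquad H_k=M_b-\Sigma_bg_k.$$
By (5.11), $\delta_k\ge0$. The sum telescopes, so $\sum_k\delta_k\le\|f\|^2$.

The symmetric function $H_k$ has Hoeffding components only of orders $j\ge2$. The operator $U_{2b}$ multiplies the variance of the component of order $j$ by $\binom bj/\binom{2b}j\le1/4$. Since
$$M_{2b}=K_{2b}(2U_{2b}M_b)=K_{2b}(\Sigma_{2b}g_k+2U_{2b}H_k),$$
we get $v_{2b}\le2b\|g_k\|^2+EH_k^2=2v_b-EH_k^2$. That is,
$$EH_k^2\le2b\delta_k.\tag{5.12}$$

Fix $r=2^s$ and put $N=2rb$. Summing over the $2r$ consecutive blocks of length $b$ gives
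$$\Sigma_Ng_k-M_N=\Big(\sum_{\rm blocks}M_b-M_N\Big)-\sum_{\rm blocks}H_k.$$
The term in parentheses has second moment $2rv_b-v_N=N(\delta_k+\dots+\delta_{k+s})$. Since $M_N$ is $\mathcal F_N$-measurable, (5.12) gives
$$EW_N(g_k)\le6N(\delta_k+\dots+\delta_{k+s}).\tag{5.13}$$

Apply the maximal inequality for nonnegative supermartingales to (5.12) and (5.13), and then the Borel-Cantelli lemma. Almost surely, as $k\to\infty$,
$$\sup_{n\ge b}E[H_k^2\mid\mathcal F_n]=o(b),\qquad\max_{n\le2rb}W_n(g_k)=o(b).\tag{5.14}$$

*Step 3: an upper bound for the variance.* For $n\ge r$, choose $b=b(n)=2^k$ with $rb\le n<2rb$. Then
$$\Sigma_nf=\frac nb\,U_n(\Sigma_bf-M_b)+\frac nb\,U_nH_k+\Sigma_ng_k.$$
By (5.14) and Jensen's inequality, the last two terms have conditional variance $o(n)$ given $\mathcal F_n$. By the block representation, the first has conditional second moment at most
$$(n/b)^2\lfloor n/b\rfloor^{-1}E[W_b\mid\mathcal F_n]\le n(1+1/r)\,\Gamma_n,\qquad\Gamma_n=E[W_{b(n)}/b(n)\mid\mathcal F_n].$$

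By (5.11), $\Gamma_n$ is a nonnegative reverse supermartingale, and $E\Gamma_n\to\sigma^2$. It therefore converges almost surely to a constant, which is at most $\sigma^2$ by Fatou's lemma. Letting $r\to\infty$ and using Step 1, we conclude that $W_n/n\to\sigma^2$ almost surely.

*Step 4: normality.* Fix $m$ and $t$. Let $\chi_n$ be the conditional characteristic function at $t$ of $n^{-1/2}B_{n,m}$, given the orbits of the blocks. The conditional laws of the block terms are i.i.d. random laws with mean zero and integrable variance. The strong law verifies Lindeberg's condition for almost every sequence of orbits, so $\chi_n\to e^{-t^2\sigma_m^2/2}$ almost surely.

By dominated convergence for conditional expectations along decreasing $\sigma$-fields (Hunt's lemma),
$$K_n\exp(itn^{-1/2}B_{n,m})=E[\chi_n\mid\mathcal F_n]\to e^{-t^2\sigma_m^2/2}\quad\text{a.s.}$$
By (5.11) and Step 3, $K_nR_{n,m}^2/n\to\sigma^2-\sigma_m^2$. Letting $m\to\infty$ gives $K_ne^{itZ_n(f)}\to e^{-t^2\sigma^2/2}$ almost surely, for all rational $t$. The variances converge, so the randomization distributions are tight, and the result follows. ∎

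**Proof of Proposition 2.5.** For a process $\xi$ on $\mathbf V$, put
$$\omega_{Q,\delta}(\xi)=\sup\{|\xi(V)-\xi(W)|:Q(V\triangle W)\le\delta\}.$$
Let $\mathbb G_n=n^{1/2}(\hat P_n-Q)$. A V.C. class is totally bounded in $L^2(Q)$, and
$$\lim_{\delta\to0}\limsup_n\sup_QE_Q\,\omega_{Q,\delta}(\mathbb G_n)=0$$
(van der Vaart and Wellner, 1996, sections 2.8 and 2.14). For $Q\in\Omega_0$ we have $Z_n=\mathbb G_n-K_n\mathbb G_n$. Jensen's inequality gives
$$E_Q\,\omega_{Q,\delta}(Z_n)\le2E_Q\,\omega_{Q,\delta}(\mathbb G_n).\tag{5.15}$$

(i) Proposition 2.4(i) and (5.15) show that $Z_n$ converges weakly to $Z$, and that $Z$ is tight. Proposition 2.4(ii), applied to rational linear combinations, gives the same finite-dimensional limits under $K_n$.

By (5.15) and Markov's inequality, $K_n\omega_{P,\delta}(Z_n)$ is small in probability when $\delta$ is small and $n$ is large. Replacing $\mathbf V$ by a finite $\delta$-net therefore proves weak convergence of the randomization distribution, in probability.

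The norm of a nonzero, tight, centered Gaussian element has a continuous distribution function that increases strictly on $[0,\infty)$ (see Tsirelson, 1975, and Romano, 1987, Remark 2.2). So the convergence is uniform, and the critical values converge.

(ii) Let $f=1_V$ and $\eta>0$. Choose $g$ as in Condition A with $\|g-\Pi f\|<\eta$, and put $u=f-g$. For $Q\in\Omega_0$,
$$Z_n(f)=Z_n(u)=n^{1/2}(\hat P_n-Q)u-n^{1/2}(\hat\tau_n-Q)u.\tag{5.16}$$
Let $w_n(Q)=\mathrm{Var}_Q(K_n\Sigma_nu)$. Conditioning first on the orbits of blocks gives
$$w_n(Q)\le\lfloor n/m\rfloor w_m(Q)+m\sup|u|^2.$$
By Proposition 2.4(i), $w_m(P)/m\to\mathrm{Var}_P(\Pi f-g)<\eta^2$. Fix $m$ with $w_m(P)/m<\eta^2$. The function $K_m\Sigma_mu$ is bounded, so Condition B gives $w_m(\hat Q_n)\to w_m(P)$ in probability.

Now take $Q=\hat Q_n$ in (5.16), applied to the bootstrap sample. With probability tending to one, the last term has bootstrap variance below $\eta^2$. By Lindeberg's theorem and Condition B, the first term is asymptotically normal with variance $\mathrm{Var}_Pu$, and this holds jointly for finitely many sets $V$. Since $\|u-(f-\Pi f)\|<\eta$, letting $\eta\to0$ identifies the finite-dimensional limits as those of $Z$.

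By Condition B, $\omega_{P,\delta}\le\omega_{\hat Q_n,2\delta}$ with probability tending to one. So (5.15) completes the argument as in (i).

All the critical values tend to the same quantile of the continuous limit law of $T_n$. The tests therefore agree with probability tending to one under $P^n$, and hence under contiguous sequences. ∎

**Proof of Proposition 3.1.** Bounded functions $a(y)+b(z)$ have sums that are constant on orbits. Let $g\in\mathcal C(P)$ be orthogonal to all of them, so that $E[g\mid Y]=E[g\mid Z]=0$. We show that $g=0$.

The law $P$ has a density $p$ with respect to the product $P_1\otimes P_2$ of its marginals, and we may take $p=0$ where $w=0$. Let $y_0,z_1,y_1,z_2,\dots$ be the stationary chain obtained by drawing alternately from the two conditional distributions of $P$. Put
$$C_k=\sum_{i\le k}\big[g(y_i,z_i)-g(y_{i-1},z_i)\big].$$
This is a martingale sum of $2k$ increments, whose squares all have the law of $g^2$. Hence $EC_k^2=2k\|g\|^2$. Truncating the increments and applying Burkholder's inequality to the bounded part shows that $C_k^2/k$ is uniformly integrable.

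A path has density $\prod_ip(y_{i-1},z_i)p(y_i,z_i)$ with respect to the product of the marginals. Two paths of lengths $k$ and $l$ with common endpoints form a cycle. Its alternate edges are two pairings of the same $k+l$ values of $y$ with the same $k+l$ values of $z$. The difference of the two path sums is the difference of the sums of $g$ over these pairings.

Every pairing of positive weight has positive probability under $K_{k+l}$, and $g$ is conserved. The difference therefore vanishes for almost every cycle on whose edges $p>0$. By Fubini's theorem, for almost every pair of endpoints, almost all paths of positive density joining them have the same sum, whatever their length. Thus
$$C_k=\kappa(y_0,y_k)\quad\text{a.s.},$$
for one finite measurable function $\kappa$ that does not depend on $k$.

The law of $(y_0,y_k)$ is the image of $P$ under a Markov kernel that carries $P_1\otimes P_2$ to $P_1\otimes P_1$. Its density with respect to $P_1\otimes P_1$ is therefore a conditional expectation of $p$, and these densities are uniformly integrable. It follows that $(C_k)$ is tight. Uniform integrability of $C_k^2/k$ now gives $2\|g\|^2=EC_k^2/k\to0$, so $g=0$. The remaining assertion is Proposition 2.4(ii). ∎

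**Proof of Proposition 4.1.** Under the null hypothesis, the $B+1$ samples are i.i.d. given their common orbit. The values $T^{(b)}$ are therefore exchangeable, which gives the exact level.

The process $n^{1/2}(\bar P-\hat\tau_n)$ is an average of $B+1$ conditionally independent centered copies of $Z_n$. Its variance at each $V$ is at most $1/(B+1)$, and its expected modulus of continuity obeys the bound in (5.15). Its norm thus tends to zero in probability.

Consequently $T^{(b)}=T_n(X^{(b)})+o_P(1)$, uniformly in $b$. By the Dvoretzky-Kiefer-Wolfowitz inequality, applied given the orbit, and by Proposition 2.5(i), the empirical distribution function of the $T^{(b)}$ converges uniformly to $J(\cdot,P)$ in probability. The result follows. ∎

## REFERENCES

[1] Armendáriz, I. and Loulakis, M. (2011). Conditional distribution of heavy tailed random variables on large deviations of their sum. *Stochastic Process. Appl.* 121, 1138–1147.

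[2] Bahadur, R. R. and Raghavachari, M. (1972). Some asymptotic properties of likelihood ratios on general sample spaces. *Proc. Sixth Berkeley Symp.* 1, 129–152.

[3] Brox, T. and Rost, H. (1984). Equilibrium fluctuations of stochastic particle systems: the role of conserved quantities. *Ann. Probab.* 12, 742–759.

[4] Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* 12, 768–793.

[5] Csiszár, I. and Matúš, F. (2003). Information projections revisited. *IEEE Trans. Inform. Theory* 49, 1474–1490.

[6] Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

[7] Diaconis, P. and Freedman, D. (1984). Partial exchangeability and sufficiency. In *Statistics: Applications and New Directions*, 205–236. Indian Statistical Institute.

[8] Diaconis, P., Graham, R. and Holmes, S. (2001). Statistical problems involving permutations with restricted positions. *IMS Lecture Notes Monogr. Ser.* 36, 195–222.

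[9] Dobler, D. (2019). Randomized empirical processes by algebraic groups, and tests for weak null hypotheses. arXiv:1912.08233.

[10] Duan, D., Lyu, H. and Powell, W. (2026). Poisson contingency tables, Gibbs permutations, and entropic optimal transport. arXiv:2610.14616.

[11] Efron, B. and Petrosian, V. (1999). Nonparametric methods for doubly truncated data. *J. Amer. Statist. Assoc.* 94, 824–834.

[12] Harchaoui, Z., Liu, L. and Pal, S. (2020). Asymptotics of discrete Schrödinger bridges via chaos decomposition. arXiv:2011.08963.

[13] Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* 23, 169–192.

[14] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

[15] Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.* 36, 369–401.

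[16] Holst, L. (1981). Some conditional limit theorems in exponential families. *Ann. Probab.* 9, 818–830.

[17] Koning, N. W. (2023). Measuring evidence against exchangeability and group invariance with e-values. arXiv:2310.01153.

[18] Lehmann, E. L. and Stein, C. (1949). On the theory of some non-parametric hypotheses. *Ann. Math. Statist.* 20, 28–45.

[19] Lockhart, R. A. (2012). Conditional limit laws for goodness-of-fit tests. *Bernoulli* 18, 857–882.

[20] Ram, A. and Ramdas, A. (2026). Power one sequential tests exist for weakly compact $\mathscr P$ against $\mathscr P^c$. arXiv:2604.03218.

[21] Ramdas, A. (2026). Log-optimal two-sample testing by betting. arXiv:2611.19062.

[22] Romano, J. P. (1987). Bootstrap and randomization tests of some nonparametric hypotheses. Technical Report 270, Stanford University. Published in *Ann. Statist.* 17 (1989), 141–159.

[23] Tenzer, Y., Mandel, M. and Zuk, O. (2019). Testing independence under biased sampling. arXiv:1912.05769.

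[24] Topsøe, F. (1979). Information-theoretical optimization techniques. *Kybernetika* 15, 8–27.

[25] Tsirelson, B. S. (1975). The density of the distribution of the maximum of a Gaussian process. *Theory Probab. Appl.* 20, 847–856.

[26] Tusnády, G. (1977). On asymptotically optimal tests. *Ann. Statist.* 5, 385–393.

[27] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

[28] Zeitouni, O. and Gutman, M. (1991). On universal hypotheses testing via large deviations. *IEEE Trans. Inform. Theory* 37, 285–290.
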